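# ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION: THE NULL SPACE CRITERION VIA ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Luo proved that, for $0<r<n$, a nonnegative $m\times n$ matrix $A$ has an orthogonal nonnegative matrix factorization (ONMF) of inner dimension $r$ exactly when some $n\times(n-r)$ matrix $Z$ satisfies $AZ=0$, $Z^\top Z=I$ and, entrywise, $ZZ^\top\le I$. We give a short, self-contained proof. One inequality shows that linearly independent columns of $I-ZZ^\top$ are orthogonal, so normalizing any $r$ independent columns produces the orthogonal factor. The proof uses no induction, block decomposition, spectral decomposition or Perron–Frobenius theorem.

**Key words.** Orthogonal nonnegative matrix factorization, null space, nonnegative idempotent matrix, orthogonal projection.

**MSC codes.** 15A23, 15B48

## 1. Introduction

Let $A\in\mathbb R_+^{m\times n}$ and let $r$ be an integer with $0<r<n$. An orthogonal nonnegative matrix factorization (ONMF) of $A$ with inner dimension $r$ is a representation

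$$A=BC^\top,\qquad B\in\mathbb R_+^{m\times r},\quad C\in\mathbb R_+^{n\times r},\quad C^\top C=I. \tag{1.1}$$

Such factorizations serve as models for clustering [4]. Pan and Ng [6] approached their computation through the projection $K=CC^\top$. In [2, Theorem 2.2], Chen, Li and Luo characterized the solvability of (1.1) in terms of the null space of $A$, and built an optimization model on this criterion. The difficult step is to show that every entrywise nonnegative orthogonal projection $K$ of rank $r$ has the form

$$K=CC^\top,\qquad C\in\mathbb R_+^{n\times r},\quad C^\top C=I. \tag{1.2}$$

In [2, Lemma 2.1], (1.2) is proved by induction on $n$. The irreducible case uses the Perron–Frobenius theorem. In the reducible case, $K$ is permuted to block diagonal form, each block is decomposed spectrally, and blocks of rank zero are treated separately.

The representation (1.2) is classical. It is the symmetric case of Flor's description of nonnegative idempotent matrices [5]; see also Plemmons and Cline [8] and DeMarr [3]. The case in which all row sums equal one underlies the reformulation of $k$-means by Peng and Wei [7]. One can also obtain (1.2) from vector lattice theory [9]. There one compares $x$ with $|x|$ to show that the range of $K$ is a sublattice of $\mathbb R^n$, and then proves that a sublattice has a basis of disjoint nonnegative vectors.

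The block argument and the lattice argument both have to construct a special basis. The first partitions the indices and shows that each nonzero block has rank one. The second finds the atoms of the lattice and shows that they span it. The argument below needs no such construction, because every basis of the range chosen from the columns of $K$ is already orthogonal.

This note contributes the following.

- We prove the criterion of [2] at full strength from the single inequality (2.1) and elementary linear algebra.
- For any $Z$ that satisfies the criterion exactly, we obtain $C$ by a closed formula in the entries of $I-ZZ^\top$.

Comparing a quadratic form at $x$ and at $|x|$ is an old idea. Besides its role in the lattice argument, it appears in the variational proof of Perron's theorem for symmetric matrices and in the work of Beurling and Deny [1]. The simplification here comes from applying it to a vector with two prescribed coordinates, whose existence follows from linear independence alone. We know of no earlier proof of (1.2) along these lines, and we claim no novelty for the statement (1.2).

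Section 2 contains the whole proof, Section 3 gives the formula for the factors, and Section 4 concludes.

**Notation.** Inequalities between matrices and the absolute value $|x|$ of a vector are entrywise. The Euclidean norm is $\|\cdot\|$, and $\mathbb O_+^{n\times r}=\{C\in\mathbb R_+^{n\times r}\mid C^\top C=I\}$. An orthogonal projection is a real matrix $K$ with $K=K^\top=K^2$. We write $k_i$ for its $i$th column, so that $k_i^\top k_j=(K^\top K)_{ij}=K_{ij}$.

## 2. Characterization of ONMF

The work is done in Lemma 2.1, from which the criterion follows as Theorem 2.2.

**Lemma 2.1.** *Let $K\in\mathbb R_+^{n\times n}$ be an orthogonal projection. Then any two linearly independent columns of $K$ are orthogonal.*

*Proof.* If $k_i$ and $k_j$ are linearly independent, there is $y\in\mathbb R^n$ with $k_i^\top y=1$ and $k_j^\top y=-1$. The vector $x=Ky$ then satisfies $x_i=1$, $x_j=-1$ and $Kx=x$. Every term of the sum below is nonnegative, and the terms $(p,q)=(i,j)$ and $(j,i)$ each equal $2K_{ij}$. Hence

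$$0\le 4K_{ij}\le\sum_{p,q=1}^n K_{pq}\bigl(|x_px_q|-x_px_q\bigr)=|x|^\top K|x|-\|x\|^2=-\bigl\|(I-K)|x|\bigr\|^2\le 0. \tag{2.1}$$

Therefore $k_i^\top k_j=K_{ij}=0$. ∎

**Theorem 2.2** (Chen, Li and Luo [2]). *Let $A\in\mathbb R_+^{m\times n}$ and $0<r<n$. Then $A$ has an ONMF with inner dimension $r$ if and only if some $Z\in\mathbb R^{n\times(n-r)}$ satisfies*

$$AZ=0,\qquad Z^\top Z=I,\qquad ZZ^\top\le I. \tag{2.2}$$

*Proof.* $\Leftarrow$: By (2.2), $K=I-ZZ^\top$ is a nonnegative orthogonal projection of rank $r$ with $AK=A$. Take any $r$ linearly independent columns of $K$ and normalize them to form $C\ge0$. By Lemma 2.1, the columns of $C$ are an orthonormal basis of the range of $K$. Thus $C^\top C=I$ and $CC^\top=K$. With $B=AC\ge0$, we get $BC^\top=AK=A$.

$\Rightarrow$: Given (1.1), extend $C$ to an orthogonal matrix $[C,Z]$. Its last $n-r$ columns satisfy $Z^\top Z=I$ and $C^\top Z=0$, whence $AZ=0$. Finally, $I-ZZ^\top=CC^\top\ge0$. ∎

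*Remark 2.3.* The necessity argument and the choice $B=AC$ are those of [2]. What has changed is the construction of $C$. The standing assumption $m\ge n$ of [2] is not needed.

## 3. Deriving $B$ and $C$ from $Z$

In [2, Section 3.3], $C$ is recovered by finding the connected components of the graph of $K$ and normalizing the first column of each block. Lemma 2.1 identifies the required columns directly: they are those whose first nonzero entry lies on the diagonal. This consequence is not used in the proof of Theorem 2.2.

**Corollary 3.1.** *Let $A\in\mathbb R_+^{m\times n}$ and $0<r<n$, and let $Z\in\mathbb R^{n\times(n-r)}$ satisfy (2.2). Put $K=I-ZZ^\top$ and*

$$J=\{j\mid K_{jj}>0\ \text{ and }\ K_{ij}=0\text{ for all }i<j\}.$$

*Then $J$ has $r$ elements, and an ONMF of $A$ is given by*

$$C=\Bigl[\,k_j\big/\sqrt{K_{jj}}\,\Bigr]_{j\in J}\in\mathbb O_+^{n\times r},\qquad B=AC. \tag{3.1}$$

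*Proof.* We have $\|k_j\|^2=K_{jj}$. By Lemma 2.1, two nonzero columns $k_i,k_j$ are parallel exactly when $K_{ij}\ne0$. So $J$ selects the first column from each class of parallel nonzero columns. The selected columns are pairwise orthogonal and span the range of $K$, which has dimension $r$. Hence $J$ has $r$ elements, $C\in\mathbb O_+^{n\times r}$ and $CC^\top=K$. It follows that $B\ge0$ and $BC^\top=AK=A$. ∎

Formula (3.1) depends on exact zeros. It does not replace the thresholding that [2] applies to an approximately feasible $Z$.

**Example 3.1.** The conditions (2.2) hold with $r=2$ for

$$A=\begin{bmatrix}1&0&2&0\\2&3&4&0\\0&1&0&0\\1&1&2&0\end{bmatrix},\qquad Z=\begin{bmatrix}2/\sqrt5&0\\0&0\\-1/\sqrt5&0\\0&1\end{bmatrix},\qquad K=\frac15\begin{bmatrix}1&0&2&0\\0&5&0&0\\2&0&4&0\\0&0&0&0\end{bmatrix}.$$

Here $J=\{1,2\}$, and (3.1) gives

$$C=\begin{bmatrix}1/\sqrt5&0\\0&1\\2/\sqrt5&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}\sqrt5&0\\2\sqrt5&3\\0&1\\\sqrt5&1\end{bmatrix}.$$

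No indices have to be reordered, and the zero column of $K$ needs no separate treatment.

## 4. Conclusions

The null space criterion for ONMF rests on one fact: linearly independent columns of a nonnegative orthogonal projection are orthogonal. Inequality (2.1) proves this fact, and the factorization follows by selecting and normalizing columns. The perturbation bound and the convergence analysis in [2] are separate results and are not treated here.
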